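\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Price of Prescribing a Learning Algorithm's Risk Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms acquire attitudes toward risk that nobody gave them, and the corrections proposed for this remove those attitudes only in the limit. We ask which risk preferences a designer can impose exactly, in every round, and at what cost. For bandit problems with rewards in $[0,1]$ we answer both questions for every expected-utility preference, complete or not. A preference is compatible with sublinear regret if and only if it never ranks a lower mean weakly above a higher one. The least attainable regret is then an explicit multiple of $\log T$: each inferior action must be explored as much as the hardest-to-reject action that it is weakly preferred to. One algorithm attains this constant together with the minimax regret $O(\sqrt{KT})$. Exact risk neutrality and risk aversion are free with two actions. With $K$ actions they cost a factor of at most $K-1$, and this is tight. For $K\ge3$, the free preferences are precisely those respected by all the convex utilities $-\log(z-x)$, $z>1$. With unbounded sub-Gaussian rewards, an algorithm with a fixed attitude toward risk cannot learn at all.
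\end{abstract}

\section{Introduction}
A lender or a recommendation platform that makes the same kind of decision every day can hand it to an algorithm that learns from the outcomes. The algorithm is asked to maximize expected reward and is told nothing about risk. \citet{HN} showed that it can acquire a risk preference all the same: offered a safe and a risky action with equal means, $\varepsilon$-Greedy comes to favor the safe one. Borrowers with noisier records, or creators of more polarizing content, then lose business for a reason that the designer never chose. The same authors proposed reweighting and optimism as ways to restore risk neutrality.

Their notion of neutrality compares limits of choice probabilities. It does not restrict any given round, and it does not distinguish between inferior actions, whose probabilities all tend to zero. A large bias can hide there. Suppose that one action pays $0.55$ for sure, a second pays $0.5$ for sure, and a third pays $0$ or $1$ on the toss of a fair coin. In $T$ rounds, every algorithm with asymptotically optimal regret takes the second action about $9.5\log T$ times and the third about $199\log T$ times. The gamble is harder to rule out, so it is chosen $21$ times as often. It stays ahead even if the second action's payment is raised a little.

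We study the design question behind those corrections. Say that an algorithm \emph{has} a preference over reward distributions if, in every problem and every round, a weakly preferred action is weakly more likely to be taken. For risk neutrality, this means that the means alone determine the ranking of the choice probabilities. Which preferences can a learning algorithm have, and how much reward must it give up to have them?

Our main result, Theorems~\ref{thm:lower} and~\ref{thm:main}, settles this for bounded rewards. A preference $\succeq$ is attainable exactly when it never ranks a lower mean weakly above a higher one, and its optimal regret is
\[
\Bigg(\sum_{a\text{ inferior}}\Delta_a\max_{b\,:\,F_a\succeq F_b}\frac1{D(F_b,\mu^*)}+o(1)\Bigg)\log T .
\]
Here $F_a$ is the reward distribution of action $a$, $\Delta_a$ is its gap to the best mean $\mu^*$, and $\log T/D(F_b,\mu^*)$ is the classical number of samples needed to rule out $b$. The same algorithm has optimal worst-case regret up to a constant. The formula shows that risk affinity is free, while risk neutrality and risk aversion can multiply regret by nearly $K-1$ when there are $K$ actions. Theorem~\ref{thm:unbounded} shows that boundedness cannot be weakened to sub-Gaussianity.

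The lower bound follows quickly from known results; the difficulty is to attain it. To discard a safe action early, an algorithm must look at the shape of its reward distribution. But the error probabilities of such a test depend on that shape, and any such dependence, however small, can destroy an exact equality of choice probabilities. Our remedy is to use the tests \emph{anonymously}. A shortlist is drawn up from data whose law depends only on the means. Every action is then tested, and the algorithm is told how many actions were rejected but not which. This count is enough to verify the shortlist, and it cannot favor a particular action.

\subsection*{Related literature}
The closest paper is \citet{HN}, from which we take the question and the idea of reading a risk preference off unconditional choice probabilities. That adaptive sampling produces risk aversion goes back to \citet{March} and \citet{DM}. \citet{BMS} and \citet{OS} characterize learning rules whose expected one-period adjustment favors better or safer actions. Those papers do not ask for the least regret of such a rule.

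In the literature on fair bandits, \citet{JKMR} require that, with high probability, the choice probabilities \emph{conditional on the history} be ordered by the means. They show that this forces constant per-round regret for $\Omega(K^3)$ rounds. Our requirement is unconditional but exact, and it leaves the minimax rate unchanged. \citet{WBSJ} instead make exposure proportional to merit. \citet{KZ} show that UCB splits its time evenly among optimal actions in the limit, and \citet{CL} study the trade-off between regret and the variability of realized allocations.

Without a prescribed preference, the optimal constant is due to \citet{LR} and \citet{BK}, and \citet{HT} attain it for bounded rewards. \citet{GHMS} attain it together with the minimax rate of the MOSS algorithm of \citet{AB}. Theorem~\ref{thm:main} gives this double optimality under every attainable preference.

Several ingredients are borrowed. Turning bounded rewards into coin flips is standard \citep[e.g.,][]{AG}. Our shortlist is the subset selection rule of \citet{Gupta}, and our comparison of shortlists is a case of the rearrangement arguments of \citet{HPS}. Guessing and then verifying is used by \citet{Karnin}. Monotonicity of index rules is used by \citet{BKS}, and running minima of indices by \citet{Weber}. The tail perturbation in Theorem~\ref{thm:unbounded} follows \citet{BS}.

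\subsection*{Outline}
Section~\ref{sec:model} defines preferences, their prices and our two algorithms. Section~\ref{sec:lower} proves the lower bound and identifies the costly preferences. Section~\ref{sec:achieve} attains the bound. Section~\ref{sec:scope} examines the assumptions. The regret estimates are in the appendix.

\section{Model}\label{sec:model}
There is a set $A$ of $K\ge2$ actions. A \emph{problem} $F=(F_a)_{a\in A}$ assigns to each action a distribution on $[0,1]$. In round $t$, an algorithm uses its past observations and private randomization to choose $a_t$, and it observes a fresh draw from $F_{a_t}$. Write $\mu(G)$ for the mean of $G$, and put $\mu_a=\mu(F_a)$, $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Actions in $A^*=\{a:\Delta_a=0\}$ are \emph{optimal}, and the others are \emph{inferior}. If $N_a(T)$ counts the choices of $a$ up to round $T$, the regret is $R_T=\sum_a\Delta_a\E[N_a(T)]$. The letter $C$ denotes universal constants.

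\begin{definition}
A \emph{preference} $\succeq$ is given by Borel functions $u_1,u_2,\dots\colon[0,1]\to[0,1]$ through
\[
G\succeq G'\iff\int u_j\dd G\ge\int u_j\dd G'\quad\text{for all }j.
\]
Its strict part is $\succ$. It \emph{respects means} if $G\succeq G'$ implies $\mu(G)\ge\mu(G')$. An algorithm \emph{has} the preference if for all $F$, $t$, $a$ and $b$,
\[
F_a\succeq F_b\implies\P[a_t=a]\ge\P[a_t=b].
\]
It has the preference \emph{perfectly} if, in addition, $F_a\succ F_b$ implies $\P[a_t=b]\to0$.
\end{definition}

By \citet{DMO} and the separability of $C[0,1]$, every weakly closed preorder that satisfies the independence axiom has this form. The following examples all respect means.
\begin{itemize}
\item \emph{Risk neutrality} has the single utility $x$.
\item \emph{Risk aversion}, or second-order stochastic dominance, has the utilities $\min(x,y)$ for rational $y\in[0,1]$.
\item \emph{Risk affinity} has the utilities $\max(x,y)$ for rational $y\in[0,1]$.
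\item The two utilities $x$ and $1-x$ ask only that equal means get equal probabilities.
\end{itemize}

An algorithm is \emph{consistent} if $R_T=o(T^\gamma)$ for every $\gamma>0$ in every problem. For $\mu(G)<m\le1$, let $D(G,m)$ be the infimum of $\mathrm{KL}(G,G')$ over distributions $G'$ on $[0,1]$ with mean above $m$. We use two known facts, both also stated in \citet{GHMS}. First, a consistent algorithm satisfies, for each inferior $b$,
\begin{equation}\label{eq:BK}
\liminf_{T\to\infty}\frac{\E[N_b(T)]}{\log T}\ge\frac1{D(F_b,\mu^*)}
\end{equation}
\citep{BK}. Second, for $m<1$, $D(G,m)$ is the maximum of $\int\log(1-\lambda(x-m))\dd G$ over $0\le\lambda\le1/(1-m)$ \citep{HT}. Substituting $\lambda=1/(z-m)$ gives
\begin{equation}\label{eq:dual}
D(G,m)=\sup_{z>1}\int\log\frac{z-x}{z-m}\dd G(x)>0 .
\end{equation}
For $m=1$, both sides of \eqref{eq:dual} are infinite. We read $1/\infty$ as $0$.

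\begin{definition}
For a preference that respects means, let
\[
\Gamma_\succeq(F)=\sum_{a\notin A^*}\Delta_a\max_{b\,:\,F_a\succeq F_b}\frac1{D(F_b,\mu^*)},
\qquad
\Gamma_0(F)=\sum_{a\notin A^*}\frac{\Delta_a}{D(F_a,\mu^*)} .
\]
An algorithm is \emph{efficient} if $R_T/\log T\to\Gamma_0(F)$ in every problem.
\end{definition}

We now define the algorithms. For $w\colon[0,1]\to[0,1]$, a \emph{$w$-coin} is made from a reward $r$ by recording $1$ with probability $w(r)$ and $0$ otherwise. If $w(x)=x$, we call it a \emph{mean coin}.

\begin{definition}[Clocked MOSS]
The inputs are a nonempty set $B\subseteq A$ and a function $w$. Every reward is replaced by a $w$-coin. A \emph{run} with horizon $n$ takes, in each of $n$ steps, the action in $B$ with the highest index. The index of an action is $+\infty$ before its first coin. After $i$ coins it is their average plus
\[
\sqrt{\tfrac1i\max\big\{0,\log\tfrac{n}{|B|i}\big\}} .
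\]
Ties are broken by a uniformly random priority order, drawn at the start of the run. The \emph{inner sequence} consists of independent runs with horizons $|B|,2|B|,4|B|,\dots$.

Clocked MOSS draws $U$ uniformly from $[0,1]$ and takes the first inner step in its first round. In each later round it takes the next inner step with probability $U$. Otherwise it repeats its previous action and ignores the reward.
\end{definition}

The second algorithm works in epochs $k=0,1,2,\dots$. Let $k_0$ be the least positive integer such that $2Kk^4\le2^{k/2}$ for all $k\ge k_0$. For $k\ge k_0$, put
\[
q_k=\lfloor k^{1/3}\rfloor,\qquad \eta_k=q_k^{-1/4},\qquad \ell_k=\lceil\log k\rceil,\qquad \tau_k=\log(K2^kk^4).
\]
Let $Z_k$ be the set of fractions $i/j$ with integers $1\le j<i\le\ell_k$. For $m\le1$, define a finite version of \eqref{eq:dual} by
\[
D_k(G,m)=\max_{z\in Z_k}\int\log\frac{z-x}{z-m}\dd G(x).
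\]
It is increasing in $m$. Finally, let $u=\sum_j2^{-j}u_j$ and $w_k(x)=(1-\theta_k)x+\theta_ku(x)$. The \emph{basic version} of the algorithm has $\theta_k=0$, and the \emph{perfect version} has $\theta_k=k2^{-k/2}/2$.

\begin{definition}[Anonymous Screening]
Draw $\xi$ uniformly from $[1,2)$. Epoch $k$ consists of the rounds $\lfloor2^k\xi\rfloor\le t<\lfloor2^{k+1}\xi\rfloor$, so its length is between $2^k$ and $2^{k+1}$. Each action has a \emph{quota list}, a \emph{nomination list} and a \emph{test list}, which are kept across epochs. No reward enters more than one list. An epoch $k<k_0$ consists of Step 7 alone, with $S^*=A$. A later epoch has seven steps.
\begin{enumerate}
\item \emph{Pilot.} Take all actions equally often, in uniformly random order, until each quota list holds $q_k(q_k+1)$ rewards and each nomination list holds $q_k$ mean coins.

\item \emph{Quotas.} Cut each quota list into blocks $0,1,\dots,q_k$ of length $q_k$. Let $G_b$ be the empirical distribution of block $0$ of action $b$, and let $\nu=\max_b\mu(G_b)$. For $j\ge1$, let $v_{aj}$ be the average of $u_j$-coins made from block $j$ of action $a$. With $1/0=\infty$ and $\max\emptyset=0$, set
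\begin{align*}
y_b&=\min\Big\{k,\ \frac{\log2}{\max\{0,D_k(G_b,\nu)\}}+\frac1{\ell_k}\Big\},\\
x_a&=\max\Big\{y_b:\ v_{aj}\ge\int u_j\dd G_b-2\eta_k\text{ for all }j\le q_k\Big\}.
\end{align*}
Round $x_a$ at random to an adjacent integer $n_a$ with conditional mean $x_a$.

\item \emph{Shortlist.} Let $S$ be the set of actions whose nomination average is within $2\eta_k$ of the largest.

\item \emph{Exploration.} Among the next $Kk$ rounds, reserve $n_a$ for each action $a$, at uniformly random positions, and add these rewards to its test list. In the other rounds choose uniformly from $S$.

\item \emph{Level.} For $Kk^4$ rounds, cycle through $S$ in a uniformly random order. For each $a\in S$, turn the first $k^4$ of its rewards into mean coins, with average $L_a$. Put $m=\min_{a\in S}L_a-1/k$.

\item \emph{Anonymous count.} Let the test list of $b$ have length $M_b$ and empirical distribution $H_b$. Define
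\[
V(m)=\big|\{b\in A:\ M_b\ge1\text{ and }M_bD_k(H_b,m)\ge\tau_k\}\big| .
\]
Put $S^*=S$ if $V(m)\ge K-|S|$, and $S^*=A$ otherwise.

\item \emph{Exploitation.} Run a fresh copy of Clocked MOSS on $S^*$ with $w=w_k$ until the epoch ends.
\end{enumerate}
\end{definition}

Steps 1, 4 and 5 take deterministic numbers of rounds, in total at most $2Kk+Kk^4\le2^{k/2}$. Steps 2, 3 and 6 take none.

\section{Risk affinity of efficient algorithms}\label{sec:lower}
We begin with the cost that a preference cannot avoid.

\begin{theorem}\label{thm:lower}
If $\succeq$ does not respect means, every algorithm that has it incurs linear regret in some problem. If $\succeq$ respects means, the following hold.
\begin{enumerate}
\item[(i)] Every consistent algorithm that has $\succeq$ satisfies $\liminf_TR_T/\log T\ge\Gamma_\succeq(F)$ for all $F$.
\item[(ii)] $\Gamma_0\le\Gamma_\succeq\le(K-1)\Gamma_0$. For risk neutrality and for risk aversion, the factor $K-1$ cannot be lowered.
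\item[(iii)] For $K\ge3$, $\Gamma_\succeq=\Gamma_0$ in all problems if and only if
\begin{equation}\label{eq:free}
G\succeq G'\implies\int-\log(z-x)\dd G\ge\int-\log(z-x)\dd G'\quad\text{for all }z>1 .
\end{equation}
\end{enumerate}
\end{theorem}

The utilities in \eqref{eq:free} are increasing and strictly convex. Risk affinity therefore satisfies the condition. A preference violates it as soon as it ranks one distribution weakly above a nontrivial mean-preserving spread of that distribution.

The intuition is that exploration can be leveled up but not down. The samples required by \eqref{eq:BK} cannot be withheld from a risky action, so they must also be given to every action ranked above it.

\begin{proof}
Suppose that $G\succeq G'$ and $\mu(G)<\mu(G')$. Give one action the distribution $G'$ and all others $G$. The optimal action then has probability at most $1/K$ in every round, and regret is linear. From now on, let $\succeq$ respect means.

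(i) If $a$ is inferior and $F_a\succeq F_b$, then $b$ is inferior and $\E[N_a(T)]\ge\E[N_b(T)]$. Apply \eqref{eq:BK}.

(ii) The first inequality holds because $F_a\succeq F_a$. If $F_a\succeq F_b$, then $\Delta_a\le\Delta_b$. So each of the at most $K-1$ terms of $\Gamma_\succeq$ is at most $\Gamma_0$.

For tightness, let one action pay $\frac12+\Delta$ for sure, let one be a fair coin on $\{0,1\}$, and let the others pay $\frac12$ for sure. At $m=\frac12+\Delta$, the value of $D$ is $-\frac12\log(1-4\Delta^2)\sim2\Delta^2$ for the coin and $-\log(1-2\Delta)\sim2\Delta$ for the sure payment $\frac12$. Both preferences rank this sure payment weakly above the coin. Hence $\Gamma_\succeq/\Gamma_0\to K-1$ as $\Delta\to0$.

(iii) Under \eqref{eq:free}, formula \eqref{eq:dual} gives $D(F_a,\mu^*)\le D(F_b,\mu^*)$ whenever $a$ is inferior and $F_a\succeq F_b$. Thus $\Gamma_\succeq=\Gamma_0$.

Conversely, assume that $\Gamma_\succeq=\Gamma_0$ in all problems, and fix $G\succeq G'$ and $z>1$. Put $\lambda_0=1/(z-\frac12)\in(0,2)$, and let $H$ be the Bernoulli distribution with mean $(2-\lambda_0)/4<\frac12$. For small $\alpha>0$, the mixtures
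\[
G_\alpha=(1-\alpha)H+\alpha G,\qquad G'_\alpha=(1-\alpha)H+\alpha G'
\]
have means below $\frac12$, and $G_\alpha\succeq G'_\alpha$. Give them to two actions, and let all other actions pay $\frac12$ for sure. The equality $\Gamma_\succeq=\Gamma_0$ in this problem forces $D(G_\alpha,\frac12)\le D(G'_\alpha,\frac12)$.

The functions $\psi_\alpha(\lambda)=\int\log(1-\lambda(x-\frac12))\dd G'_\alpha$ are concave on $(0,2)$ and converge pointwise to $\psi_0$ as $\alpha\to0$. Differentiation shows that $\lambda_0$ is the unique maximizer of $\psi_0$. So for small $\alpha$, the function $\psi_\alpha$ has a maximizer $\lambda_\alpha$, and $\lambda_\alpha\to\lambda_0$. With $z_\alpha=\frac12+1/\lambda_\alpha$,
\[
\int\log\frac{z_\alpha-x}{z_\alpha-\frac12}\dd G_\alpha\le D(G_\alpha,\tfrac12)\le D(G'_\alpha,\tfrac12)=\int\log\frac{z_\alpha-x}{z_\alpha-\frac12}\dd G'_\alpha .
\]
Canceling the common terms leaves $\int\log(z_\alpha-x)\dd G\le\int\log(z_\alpha-x)\dd G'$. Letting $\alpha\to0$ gives \eqref{eq:free}.
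\end{proof}

\section{Achieving a prescribed risk preference}\label{sec:achieve}
We first obtain exact risk neutrality by discarding all information about risk. We then bring that information back in a form that does not disturb the ranking.

Both proofs use the following notion. Fix distinct actions $a$ and $b$. A nonnegative function $f(c,B)$, defined for $c\in B\subseteq A$, \emph{favors $a$ over $b$} if
\[
f(a,B)\ge f(b,B)\ \text{ when }a,b\in B,
\qquad
f(a,B\cup\{a\})\ge f(b,B\cup\{b\})\ \text{ when }a,b\notin B .
\]
This property is preserved under products. Pairing the sets that contain exactly one of $a$ and $b$ shows that it implies
\begin{equation}\label{eq:sum}
\sum_{B\ni a}f(a,B)\ge\sum_{B\ni b}f(b,B).
\end{equation}

\subsection{A coin-flipping approach to risk neutrality}
Let $p_s(c,B)$ be the probability that Clocked MOSS, run on $B$, takes $c$ in its $s$th round. Put $\beta_c=\int w\dd F_c$ and $g_c=\max_{c'\in B}\beta_{c'}-\beta_c$.

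\begin{proposition}[Clocked MOSS]\label{prop:moss}
If $\beta_a\ge\beta_b$, then $p_s$ favors $a$ over $b$ for every $s$. Moreover,
\begin{equation}\label{eq:moss}
\sum_{c\in B}g_c\,p_s(c,B)\le C\sqrt{\frac Ks},
\qquad\text{and}\qquad
p_s(c,B)\le\frac{CK\log^2(2s)}{s\,g_c^2}\quad\text{if }g_c>0 .
\end{equation}
\end{proposition}

The index rule ranks the expected \emph{numbers} of choices correctly. The random clock converts this into a ranking in each round.

\begin{proof}
After $s$ rounds, the number of inner steps equals $i\in\{1,\dots,s\}$ with probability
\[
\int_0^1\binom{s-1}{i-1}y^{i-1}(1-y)^{s-i}\dd y=\frac1s ,
\]
independently of the inner sequence. If $\tilde N_c(s)$ counts the choices of $c$ in the first $s$ inner steps, it follows that
\begin{equation}\label{eq:clock}
p_s(c,B)=\E[\tilde N_c(s)]/s .
\end{equation}

Consider one run, draw all its coins in advance, and let it continue forever with the same index formula. Let $J_c(i)$ be the pair consisting of the index of $c$ after $i-1$ coins and the priority of $c$. Order these pairs lexicographically, and put $W_c(i)=\min_{i'\le i}J_c(i')$.

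Suppose that the $i$th choice of $c$ occurs while the $j$th choice of $c'\ne c$ has not yet occurred. Pick $i'\le i$ with $J_c(i')=W_c(i)$. At the $i'$th choice of $c$, this pair exceeded $J_{c'}(j')$ for some $j'\le j$. Hence $W_c(i)>W_{c'}(j)$. The same holds with $c$ and $c'$ exchanged, so the $i$th choice of $c$ occurs at step
\[
i+\big|\{(c',j):\ c'\ne c,\ W_{c'}(j)>W_c(i)\}\big| ,
\]
where $\infty$ means never. Raising a coin of one action weakly raises that action's $W$ and leaves the others unchanged. Therefore $\tilde N_c(s)$ is nondecreasing in the coins of $c$ and nonincreasing in all other coins.

Coins with different means can be coupled monotonically. So $\E[\tilde N_c(s)]$ is nondecreasing in $\beta_c$ and nonincreasing in the other means. Because priorities are uniformly random, it is the same function of the own mean and the multiset of other means for all $c$ and all sets $B$ of a given size. With \eqref{eq:clock}, this gives both inequalities in the definition of favoring. The bounds \eqref{eq:moss} are proved in the appendix.
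\end{proof}

With $B=A$ and mean coins, Clocked MOSS is risk neutral and has regret at most $C\sqrt{KT}$. Coins are nonetheless wasteful. A consistent algorithm that sees only mean coins behaves as it would on Bernoulli rewards, so it obeys the Bernoulli case of \eqref{eq:BK}. On the two sure payments $\frac12+\Delta$ and $\frac12$, its regret constant is at least about $1/(2\Delta)$ for small $\Delta$. By contrast, $\Gamma_\succeq\le\frac12$ in this problem.

\subsection{An anonymity approach to optimal regret}
Anonymous Screening removes this loss entirely.

\begin{theorem}[Anonymous Screening]\label{thm:main}
Let $\succeq$ respect means. Both versions of Anonymous Screening have the preference $\succeq$. In every problem $F$, they satisfy
\[
\lim_{T\to\infty}\frac{R_T}{\log T}=\Gamma_\succeq(F),
\]
and $\P[a_t=b]\to0$ for each inferior $b$. The basic version has $R_T\le C\sqrt{KT}$ for all $F$ and $T$. The perfect version has $\succeq$ perfectly, and $R_T\le C(\sqrt{KT}+\sqrt T\log T)$ for all $F$ and $T$.
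\end{theorem}

The theorem assumes nothing about the reward distributions beyond their range. Several actions may be optimal, and the horizon need not be known. For $T\ge K$, no algorithm has worst-case regret of smaller order than $\sqrt{KT}$ \citep{ACFS}.

The asymptotic notions of \citet{HN} follow as special cases. Under risk neutrality, the probability of each optimal action tends to $1/|A^*|$. Under risk aversion, suppose that one optimal action strictly dominates the other optimal actions. Then the perfect version takes it with probability tending to one.

The key is Step 6. A conventional rule would accept $S$ if the actions \emph{outside} $S$ were rejected. The shortlist $\{a\}$ would then need a test of $F_b$ to succeed, and the shortlist $\{b\}$ would need a test of $F_a$. These have different chances of success even when $\mu_a=\mu_b$. Our count $V(\cdot)$ ranges over all actions, so it is the same random function for every shortlist. Little is lost by this, since members of $S$ almost never get rejected at the level $m$.

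\begin{proof}
We prove here that the algorithm has the preference. The other assertions are proved in the appendix.

The use of each reward is decided before it is observed. We may therefore suppose that every action has a separate i.i.d.\ supply of rewards for each of its three lists, and for Steps 5 and 7 of each epoch. In particular, $L_c$ is defined for all $c\in A$, although it is observed only for $c\in S$. Put $m_B=\min_{c\in B}L_c-1/k$. The quotas of all epochs depend only on the quota lists and on private randomization. Hence the following four objects of epoch $k$ are independent of each other and of $\xi$:
\[
\big((n_c)_{c\in A},\,V(\cdot)\big),\qquad S,\qquad (L_c)_{c\in A},\qquad\text{the randomness of Step 7}.
\]
Condition on $\xi$. This fixes the epoch and the step of round $t$, and its position within that step. Let $F_a\succeq F_b$ with $a\ne b$. Then $\mu_a\ge\mu_b$ and $\int w_k\dd F_a\ge\int w_k\dd F_b$, so $p_s$ favors $a$ over $b$ by Proposition~\ref{prop:moss}. This settles the epochs $k<k_0$. For $k\ge k_0$ we need three more comparisons.

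\emph{The quotas satisfy $\E[n_a]\ge\E[n_b]$.} Condition on block $0$ of every quota list. Then $x_c$ is a nondecreasing function of the vector $(v_{cj})_{j\le q_k}$, and the function is the same for all $c$. The coordinates of this vector are independent of each other and of the conditioning. Each $q_kv_{cj}$ is binomial with $q_k$ trials and success probability $\int u_j\dd F_c$. These probabilities are at least as large for $a$ as for $b$, and monotone coupling gives the claim.

\emph{The function $\P[S=B]$ favors $a$ over $b$.} Let $a,b\notin B$. Exchanging the numbers of ones in the nomination lists of $a$ and $b$ maps the outcomes with $S=B\cup\{b\}$ bijectively to those with $S=B\cup\{a\}$. In an outcome of the first kind, $b$ has $i$ ones and $a$ has $j<i$. The exchange does not lower the probability of the outcome, because
\[
\big(\mu_a(1-\mu_b)\big)^{i-j}\ge\big(\mu_b(1-\mu_a)\big)^{i-j}.
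\]

\emph{The function $h(B)=\P[V(m_B)\ge K-|B|]$ favors $a$ over $b$.} Let $a,b\notin B$. Since $L_a$ stochastically dominates $L_b$, the level $m_{B\cup\{a\}}$ stochastically dominates $m_{B\cup\{b\}}$. The function $V$ is nondecreasing and independent of the levels, and the two sets have the same size. The claim follows.

By independence, the probability of taking $c$ in round $t$ is
\[
\begin{array}{ll}
1/K&\text{in Step 1},\\[6pt]
\displaystyle\frac{\E[n_c]}{Kk}+\Big(1-\sum_{c'\in A}\frac{\E[n_{c'}]}{Kk}\Big)\sum_{B\ni c}\frac{\P[S=B]}{|B|}&\text{in Step 4},\\[16pt]
\displaystyle\sum_{B\ni c}\frac{\P[S=B]}{|B|}&\text{in Step 5}.
\end{array}
\]
In the $s$th round of Step 7, it is
\[
\sum_{B\ni c}\P[S=B]\,h(B)\,p_s(c,B)+\Big(1-\sum_{B\ne\emptyset}\P[S=B]\,h(B)\Big)p_s(c,A).
\]
The function $1/|B|$ also favors $a$ over $b$, and the two factors in large parentheses are nonnegative and do not depend on $c$. By the comparisons above and \eqref{eq:sum}, each expression is at least as large for $c=a$ as for $c=b$. Averaging over $\xi$ gives $\P[a_t=a]\ge\P[a_t=b]$.
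\end{proof}

\begin{corollary}
For $K=2$, some efficient algorithm has the preference $\succeq$ if and only if $\succeq$ respects means. For $K\ge3$, some efficient algorithm has it if and only if \eqref{eq:free} holds.
\end{corollary}

\begin{proof}
Condition \eqref{eq:free} implies that $\succeq$ respects means, because $-z\log(1-x/z)\to x$ uniformly on $[0,1]$ as $z\to\infty$. Efficient algorithms are consistent. Now combine Theorems~\ref{thm:lower} and~\ref{thm:main}.
\end{proof}

For a lender, the theorem identifies the only first-order cost of risk neutrality. Some types of borrower must be given many trial loans because their repayment is hard to assess. Every type with at least the same expected repayment must be given as many.

\section{Scope of the results}\label{sec:scope}

\paragraph{On the boundedness condition of Theorem~\ref{thm:main}.}
\citet{HN} allow sub-Gaussian rewards. In that model no exact correction exists, even if a variance proxy and a range for the means are known. Let $\mathcal S$ be the set of distributions $G$ on $\R$ with $\mu(G)\in[0,1]$ and
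\[
\sigma^2(G):=\sup_{\lambda\ne0}\frac2{\lambda^2}\log\int e^{\lambda(x-\mu(G))}\dd G\le1 .
\]
Call $G'$ a \emph{spread} of $G$ if $\int f\dd G'\ge\int f\dd G$ for all convex $f$.

\begin{theorem}\label{thm:unbounded}
Fix an algorithm for real-valued rewards and a round $t$. Suppose that $\P[a_t=a]\ge\P[a_t=b]$ for all $F\in\mathcal S^K$ and all $a,b$ such that $F_b$ is a spread of $F_a$. Then $\P[a_t=a]=1/K$ for every action in every problem. The same holds if the assumed inequality is reversed.
\end{theorem}

So if an algorithm's choice probabilities in round $t$ are ever nonuniform, then in that round it is strictly risk averse in one sub-Gaussian problem and strictly risk seeking in another.

\begin{proof}
We treat the first inequality; for the second, replace $\Phi$ below by $-\Phi$. Fix $a\ne b$. Drawing $t$ rewards per action in advance gives
\[
\Phi(F):=\P[a_t=a]-\P[a_t=b]=\int\varphi\dd\bigotimes_{c\in A}F_c^{\otimes t}
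\]
for a function $\varphi$ with $|\varphi|\le1$. This formula extends $\Phi$ to finite signed measures. We make two preliminary observations.

First, let $\mathcal S^\circ$ be the set of finitely supported distributions with mean in $(0,1)$ and $\sigma^2<1$. Among distributions on a fixed finite set $X$, this set is open. Indeed, the expression under the supremum in $\sigma^2(G)$ is jointly continuous in $(G,\lambda)$ when extended by the variance at $\lambda=0$. It also lies between $0$ and $2\operatorname{diam}(X)/|\lambda|$. Hence $\sigma^2(G)$ is continuous in $G$.

Second, call a finitely supported signed measure $\rho$ of total mass zero a \emph{direction}. Call it \emph{spreading} if $\int f\dd\rho\ge0$ for all convex $f$. We claim that spreading directions are dense among all directions in the total variation norm. Let $\rho$ be supported in $[-M,M]$, and put $e=\int x\dd\rho$ and $r=3M\|\rho\|$. For $L\ge2M$, define
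\[
\rho_L=\rho+\frac rL(\delta_L-\delta_0)+\frac{r+e}L(\delta_{-L}-\delta_0).
\]
Then $\rho_L$ annihilates affine functions. For $0\le y\le M$, we have $\int(x-y)^+\dd\rho_L\ge-M\|\rho\|+r/2\ge0$. For $y>M$, only the atom at $L$ can contribute, so the integral is again nonnegative. In the same way, $r+e\ge2M\|\rho\|$ gives $\int(y-x)^+\dd\rho_L\ge0$ for $y\le0$. On a finite set, any convex function is an affine function plus a nonnegative combination of these functions. So $\rho_L$ is spreading, and $\rho_L\to\rho$ as $L\to\infty$.

Now take $H=(H_c)_{c\ne b}$ with entries in $\mathcal S^\circ$, and a direction $\rho$. Setting $F_c=H_c$ for $c\ne b$ and $F_b=H_a+s\rho$ gives
\[
\Phi(F)=\sum_{i=0}^t\Phi_i(H,\rho)s^i .
\]
Each $\Phi_i$ is continuous in total variation, because $\varphi$ is bounded. Suppose that some $\Phi_i$ is not identically zero. Choose the least such $i$, and a pair with $\Phi_i(H,\rho)\ne0$.

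Approximate $\rho$ by a spreading direction $\rho'$. Next, replace $H_a$ by a nearby $H'_a\in\mathcal S^\circ$ that gives positive mass to every atom of $\rho'$, and call the new vector $H'$. For small $s>0$, the measure $H'_a+s\rho'$ lies in $\mathcal S^\circ$ and is a spread of $H'_a$. So $\Phi\ge0$ there. Dividing by $s^i$ and letting $s\to0$ gives $\Phi_i(H',\rho')\ge0$. By continuity, $\Phi_i(H,\rho)\ge0$.

We can equally approximate $\rho$ by a direction $\rho'$ such that $-\rho'$ is spreading. Then $F_a$ is a spread of $F_b$, so $\Phi\le0$, and the same argument gives $\Phi_i(H,\rho)\le0$. This is a contradiction.

Thus all $\Phi_i$ vanish. Taking $\rho=F_b-F_a$ and $s=1$ shows that $\Phi=0$ on $(\mathcal S^\circ)^K$. Let $X$ be a finite set containing $\frac12$. For measures on $X$, $\Phi$ is a polynomial in the weights, homogeneous of degree $t$ in those of each action. It vanishes for all probability vectors near $\delta_{1/2}$, so its coefficients vanish. This means that $\varphi$, symmetrized over the $t$ rewards of each action, is zero on $X^{Kt}$. Since $X$ is arbitrary, $\Phi(F)=0$ for every $F$. As $a$ and $b$ were arbitrary, all choice probabilities are equal.
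\end{proof}

\paragraph{On the use of marginal probabilities.}
One could ask that actions with equal means be interchangeable in the law of the entire action sequence. Anonymity also delivers this.

\begin{proposition}\label{prop:path}
In the basic version, give all actions one common quota, obtained by randomly rounding $\max\{y_b:\mu(G_b)<\nu-2\eta_k\}$. The resulting algorithm is risk neutral. If $\mu_a=\mu_b$, the law of $(a_t)_{t\ge1}$ is invariant under exchanging the labels $a$ and $b$. Moreover, $R_T\le C\sqrt{KT}$ and
\[
\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{a\notin A^*}\Delta_a\max_{b\notin A^*}\frac1{D(F_b,\mu^*)} .
\]
\end{proposition}

\begin{proof}
Risk neutrality follows as in Theorem~\ref{thm:main}, now with $n_a=n_b$. The sequence of common quotas and functions $V(\cdot)$ is unchanged if the supplies for the quota and test lists are permuted among the actions. So its law is unchanged if $F_a$ and $F_b$ are exchanged. All other inputs are mean coins and private randomization, and they are independent of that sequence. If $\mu_a=\mu_b$, exchanging $F_a$ and $F_b$ therefore preserves the law of $(a_t)_{t\ge1}$. The algorithm treats labels symmetrically, which gives the invariance. The regret bounds are verified at the end of the appendix.
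\end{proof}

For $K=2$ the last bound equals $\Gamma_0$, so even this stronger form of neutrality is free. We do not know its exact price for $K\ge3$.

\paragraph{On finite horizons.}
The ranking of the choice probabilities and the worst-case regret bounds hold in every round. The constant $\Gamma_\succeq$ is asymptotic. We chose the parameters to keep the proof short, and we make no claim that this constant is approached at practical horizons.

\appendix
\section{Regret analysis}

\begin{proof}[Proof of the bounds \eqref{eq:moss}]
We use two facts about a run with horizon $n\ge|B|$. They are Theorem 9.1 and Lemma 9.3 of \citet{LS}, applied to the coins multiplied by two.
\begin{itemize}
\item The expected sum of the gaps $g_c$ of the chosen actions is at most $C\sqrt{|B|n}$.
\item For $x>0$, the probability that the index of a given action $c$ is ever at most $\beta_c-x$ is at most $C|B|/(nx^2)$.
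\end{itemize}

For $s\ge|B|$, the runs begun by inner step $s$ have geometrically increasing horizons, each at most $2s$. The first fact gives $\sum_cg_c\E[\tilde N_c(s)]\le C\sqrt{Ks}$. For $s<|B|$, the same bound holds because $s\le\sqrt{Ks}$.

Now let $g=g_c>0$. Apply the second fact with $x=g/2$ to an action of $B$ with the largest $\beta$. The exceptional event contributes at most $CK/g^2$ to the expected number of choices of $c$ in the run. Outside it, $c$ is chosen after $i$ coins only if its index exceeds $\beta_c+g/2$. For $i\ge16g^{-2}\log n$, this requires its average to exceed $\beta_c+g/4$. By Hoeffding's inequality, that has probability at most $e^{-ig^2/8}$. So $c$ is chosen at most $C(K+\log n)/g^2$ times in expectation.

At most $1+\log_2s$ runs begin by step $s$, and each has horizon at most $Ks$. Hence $\E[\tilde N_c(s)]\le CK\log^2(2s)/g^2$. Both bounds in \eqref{eq:moss} now follow from \eqref{eq:clock}.
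\end{proof}

The next lemma holds uniformly over problems. It says that the anonymous count is a reliable check.

\begin{lemma}\label{lem:safe}
In every problem and every epoch $k\ge k_0$, $\P[A^*\not\subseteq S^*]\le2^{1-k}k^{-2}$.
\end{lemma}

\begin{proof}
The length $M_b$ is independent of the supply $r_1,r_2,\dots$ for the test list of $b$. So for each $z>1$, the product $\prod_{i\le M_b}(z-r_i)/(z-\mu_b)$ has expectation one. By Markov's inequality and $|Z_k|\le k^2$,
\[
\P\big[M_b\ge1\text{ and }M_bD_k(H_b,\mu_b)\ge\tau_k\text{ for some }b\big]\le Kk^2e^{-\tau_k}=2^{-k}k^{-2}.
\]
By Hoeffding's inequality and $K\le2^{k/2}$,
\[
\P\big[L_c-1/k>\mu_c\text{ for some }c\big]\le Ke^{-2k^2}\le2^{-k}k^{-2}.
\]
Suppose that neither event occurs. Then every $c\in S$ has $\mu_c\ge m$. Since $D_k(H_b,\cdot)$ is increasing, every $b$ counted by $V(m)$ has $\mu_b<m$. The counted actions are therefore inferior and lie outside $S$. If there are at least $K-|S|$ of them, they make up all of $A\setminus S$, and $A^*\subseteq S=S^*$. Otherwise $S^*=A$.
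\end{proof}

Now fix a problem. Call a sequence \emph{negligible} if it is $O(k^{-p})$ for every $p$. Constants hidden in $O(\cdot)$, and the meaning of ``large $k$,'' may depend on the problem and the preference.

\begin{lemma}\label{lem:accurate}
For each inferior action $a$, the quota in epoch $k$ satisfies
\[
\limsup_{k\to\infty}\E[n_a]\le\max_{b\,:\,F_a\succeq F_b}\frac{\log2}{D(F_b,\mu^*)} .
\]
The probability that $S=S^*=A^*$ fails in epoch $k$ is negligible.
\end{lemma}

\begin{proof}
For inferior $b$, put $d_{bk}=D_k(F_b,\mu^*)$. The sets $Z_k$ increase to the set of rationals above $1$, and the integral in \eqref{eq:dual} is continuous in $z>1$. So $d_{bk}$ increases to $D(F_b,\mu^*)$. In particular, there is $d_0>0$ with $d_{bk}\ge d_0$ for all inferior $b$ and large $k$. Every $z\in Z_k$ is at least $1+1/\ell_k$, so $x\mapsto\log(z-x)$ is $\ell_k$-Lipschitz on $(-\infty,1]$.

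Let $\mathcal E_k$ be the event that, for all $c\in A$, $j\le q_k$ and $z\in Z_k$, each of
\[
\mu(G_c),\qquad\int u_j\dd G_c,\qquad v_{cj},\qquad\frac1{\ell_k}\int\log(z-x)\dd G_c,\qquad\text{the nomination average of }c
\]
is within $\eta_k$ of its expectation. Each is an average of $q_k$ i.i.d.\ variables with range of length at most one. Hoeffding's inequality gives
\[
\P[\mathcal E_k^c]\le2K(2+2q_k+\ell_k^2)e^{-2\sqrt{q_k}},
\]
which is negligible. On $\mathcal E_k$, three statements hold for large $k$.

First, $S=A^*$, because $4\eta_k$ is smaller than every positive gap.

Second, the maximum that defines $x_a$ ranges exactly over $\{b:F_a\succeq F_b\}$. Every such $b$ qualifies by the definition of $\mathcal E_k$. For any other $b$, there is a fixed $j$ with $\int u_j\dd F_a<\int u_j\dd F_b$. For large $k$ we have $j\le q_k$ and the difference exceeds $4\eta_k$, so $b$ does not qualify.

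Third, $|D_k(G_b,\nu)-d_{bk}|\le2\ell_k\eta_k$ for inferior $b$. Since $\ell_k^2\eta_k\to0$ and $d_{bk}\ge d_0$, this implies
\begin{equation}\label{eq:y}
\frac{\log2}{d_{bk}}+\frac1{2\ell_k}\le y_b\le\frac{\log2}{d_{bk}}+\frac2{\ell_k}.
\end{equation}

If $a$ is inferior, so is every $b$ with $F_a\succeq F_b$. The bound on $\E[n_a]$ now follows from \eqref{eq:y}, since $x_a\le k$ outside $\mathcal E_k$.

For the last assertion, it suffices to show that each inferior $a$ is counted in Step 6, except with negligible probability. With such an exception, $\mathcal E_i$ holds for all $\sqrt k\le i\le k$. In each of these epochs $x_a\ge y_a$. By \eqref{eq:y} and the monotonicity of $d_{ai}$ and $\ell_i$ in $i$, the values of $x_a$ in these epochs sum to at least
\[
(k-\sqrt k)\Big(\frac{\log2}{d_{ak}}+\frac1{2\ell_k}\Big).
\]
Given these values, the rounding errors are independent, centered and bounded by one. So their sum exceeds $k^{2/3}$ in absolute value with negligible probability. Consequently, except with negligible probability,
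\[
M_a\ge M^\circ:=\frac{k\log2}{d_{ak}}+\frac k{3\ell_k}.
\]

Condition on a value $M_a\ge M^\circ$, and apply Hoeffding's inequality at a point $z\in Z_k$ that attains $d_{ak}$. This gives $D_k(H_a,\mu^*)\ge d_{ak}-k^{-1/4}$, except with probability at most $\exp(-2\sqrt k/(3\ell_k^3))$, which is negligible. Also, except with negligible probability, $S=A^*$ and $m\ge\mu^*-2/k$. By monotonicity and the Lipschitz bound, replacing $\mu^*$ by $m$ then lowers $D_k(H_a,\cdot)$ by at most $2\ell_k/k\le k^{-1/4}$. Since $M^\circ=O(k)$, we obtain
\[
M_aD_k(H_a,m)\ge M^\circ\big(d_{ak}-2k^{-1/4}\big)\ge k\log2+\frac{d_0k}{3\ell_k}-O(k^{3/4}).
\]
For large $k$, this exceeds $\tau_k=k\log2+O(\log k)$. Thus $V(m)\ge K-|A^*|$, and $S^*=S=A^*$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Only epochs $k\le\log_2T$ contain any of the first $T$ rounds. We bound $R_T$ by the sum of the expected regrets of these whole epochs. In Step 7 we have $|\beta_c-\mu_c|\le\theta_k$. Hence
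\begin{equation}\label{eq:gap}
\Delta_c\le g_c+2\theta_k\qquad\text{for all }c\in S^*,\text{ whenever }A^*\subseteq S^* .
\end{equation}
By Lemma~\ref{lem:safe}, the event $A^*\not\subseteq S^*$ adds at most $2^{k+1}\cdot2^{1-k}k^{-2}=4k^{-2}$ to the expected regret of epoch $k\ge k_0$. These terms have a bounded sum.

\emph{Worst-case regret.} Steps 1--6 cost at most $2^{k/2}$ in epoch $k$. If $A^*\subseteq S^*$, then \eqref{eq:moss} and \eqref{eq:gap} bound the expected cost of Step 7 by
\[
\sum_{s\le2^{k+1}}\Big(C\sqrt{K/s}+2\theta_k\Big)\le C\sqrt{K2^k}+2^{k+2}\theta_k .
\]
This also covers the epochs $k<k_0$. Summing over $k\le\log_2T$ gives both worst-case bounds.

\emph{Asymptotic regret.} Fix $F$. The epochs before $k_0$ cost $O(1)$. The pilot lists are kept across epochs, so Step 1 costs $O((\log T)^{2/3})$ in total. By Lemma~\ref{lem:accurate}, the reserved rounds of Step 4 cost at most $\Gamma_\succeq(F)\log2+o(1)$ per epoch.

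All other rounds cost nothing if $S=S^*=A^*$, and this fails with negligible probability. When it fails, the other rounds of Steps 4 and 5 cost at most $2Kk^4$. If $A^*\subseteq S^*$ and $k$ is large, then $g_c\ge\Delta_c/2$ for inferior $c\in S^*$ by \eqref{eq:gap}. The second bound in \eqref{eq:moss} then limits the conditional expected cost of Step 7 to $O(k^3)$. Multiplied by a negligible probability, these costs are summable over $k$. Therefore $R_T\le(\Gamma_\succeq(F)+o(1))\log T$. In particular, the algorithm is consistent, and Theorem~\ref{thm:lower}(i) gives the matching lower bound.

\emph{Limits of choice probabilities.} Let $b$ be inferior. In the perfect version, also allow $b$ to be optimal with $F_a\succ F_b$ for some $a$. In the latter case, $a$ is optimal and $\kappa=\int u\dd F_a-\int u\dd F_b>0$. Suppose that $A^*\cup\{b\}\subseteq S^*$ and that $k$ is large. Then $g_b\ge\Delta_b/2$ in the first case, and $g_b\ge\kappa\theta_k$ in the second. In both cases $2^{k/2}g_b\to\infty$.

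Fix $\varepsilon>0$. By the first bound in \eqref{eq:moss} and Lemma~\ref{lem:safe}, the probability of taking $b$ in the $s$th round of Step 7 tends to zero as $k\to\infty$, uniformly over $s\ge\varepsilon2^k$.

The epoch $k$ of round $t$ satisfies $t/4<2^k\le t$, which leaves at most two values of $k$. For $t$ to be among the first $2\varepsilon t$ rounds of epoch $k$, the number $2^k\xi$ must lie in an interval of length $2\varepsilon t+1$. This has total probability at most $16\varepsilon+8/t$. Otherwise, for large $t$, round $t$ is the $s$th round of Step 7 with $s\ge2\varepsilon t-2^{k/2}\ge\varepsilon2^k$. Hence $\limsup_t\P[a_t=b]\le16\varepsilon$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of the regret bounds in Proposition~\ref{prop:path}]
The common quota is at most $k$ and depends only on the quota lists and private randomization. So Lemma~\ref{lem:safe} and the worst-case bound are unchanged. On $\mathcal E_k$ with $k$ large, the set $\{b:\mu(G_b)<\nu-2\eta_k\}$ is exactly the set of inferior actions. The quota before rounding is then $\max_{b\notin A^*}y_b$, which is at least $y_a$ for each inferior $a$. Thus the proof of Lemma~\ref{lem:accurate} applies with the maximum taken over all inferior $b$. The upper bound on asymptotic regret follows as above, with the same replacement.
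\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Agrawal and Goyal(2012)]{AG}
S. Agrawal and N. Goyal. 2012. Analysis of Thompson sampling for the multi-armed bandit problem. \emph{Conference on Learning Theory}.

\bibitem[Audibert and Bubeck(2009)]{AB}
J.-Y. Audibert and S. Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. \emph{Conference on Learning Theory}.

\bibitem[Auer et~al.(2002)]{ACFS}
P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. 2002. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing} 32.

\bibitem[Babaioff et~al.(2015)]{BKS}
M. Babaioff, R. Kleinberg, and A. Slivkins. 2015. Truthful mechanisms with implicit payment computation. \emph{Journal of the ACM} 62.

\bibitem[Bahadur and Savage(1956)]{BS}
R. Bahadur and L. Savage. 1956. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27.

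\bibitem[B\"orgers et~al.(2004)]{BMS}
T. B\"orgers, A. Morales, and R. Sarin. 2004. Expedient and monotone learning rules. \emph{Econometrica} 72.

\bibitem[Burnetas and Katehakis(1996)]{BK}
A. Burnetas and M. Katehakis. 1996. Optimal adaptive policies for sequential allocation problems. \emph{Advances in Applied Mathematics} 17.

\bibitem[Chen and Lu(2026)]{CL}
Y. Chen and J. Lu. 2026. Bandit allocational instability. arXiv:2602.07472.

\bibitem[Denrell and March(2001)]{DM}
J. Denrell and J. March. 2001. Adaptation as information restriction: The hot stove effect. \emph{Organization Science} 12.

\bibitem[Dubra et~al.(2004)]{DMO}
J. Dubra, F. Maccheroni, and E. Ok. 2004. Expected utility theory without the completeness axiom. \emph{Journal of Economic Theory} 115.

\bibitem[Garivier et~al.(2022)]{GHMS}
A. Garivier, H. Hadiji, P. M\'enard, and G. Stoltz. 2022. KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{Journal of Machine Learning Research} 23.

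\bibitem[Gupta(1965)]{Gupta}
S. Gupta. 1965. On some multiple decision (selection and ranking) rules. \emph{Technometrics} 7.

\bibitem[Haupt and Narayanan(2022)]{HN}
A. Haupt and A. Narayanan. 2022. Risk preferences of learning algorithms. arXiv:2205.04619.

\bibitem[Hollander et~al.(1977)]{HPS}
M. Hollander, F. Proschan, and J. Sethuraman. 1977. Functions decreasing in transposition and their applications in ranking problems. \emph{Annals of Statistics} 5.

\bibitem[Honda and Takemura(2010)]{HT}
J. Honda and A. Takemura. 2010. An asymptotically optimal bandit algorithm for bounded support models. \emph{Conference on Learning Theory}.

\bibitem[Joseph et~al.(2016)]{JKMR}
M. Joseph, M. Kearns, J. Morgenstern, and A. Roth. 2016. Fairness in learning: Classic and contextual bandits. arXiv:1605.07139.

\bibitem[Kalvit and Zeevi(2021)]{KZ}
A. Kalvit and A. Zeevi. 2021. A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126.

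\bibitem[Karnin(2016)]{Karnin}
Z. Karnin. 2016. Verification based solution for structured MAB problems. \emph{Advances in Neural Information Processing Systems}.

\bibitem[Lai and Robbins(1985)]{LR}
T. L. Lai and H. Robbins. 1985. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics} 6.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
T. Lattimore and C. Szepesv\'ari. 2020. \emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[March(1996)]{March}
J. March. 1996. Learning to be risk averse. \emph{Psychological Review} 103.

\bibitem[Oyarzun and Sarin(2013)]{OS}
C. Oyarzun and R. Sarin. 2013. Learning and risk aversion. \emph{Journal of Economic Theory} 148.

\bibitem[Wang et~al.(2021)]{WBSJ}
L. Wang, Y. Bai, W. Sun, and T. Joachims. 2021. Fairness of exposure in stochastic bandits. arXiv:2103.02735.

\bibitem[Weber(1992)]{Weber}
R. Weber. 1992. On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability} 2.

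\end{thebibliography}
\end{document}
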